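# THE ORDER OF CONVERGENCE OF THE MODIFIED DAVIDON METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Myers' modified Davidon method projects the gradient for a cycle of $n$ steps and then restarts from the inverse Hessian estimate that those steps supply. Its order of convergence is determined here for exact line searches and a three times continuously differentiable function of $n\ge2$ variables whose Hessian has positive upper and lower bounds. A limiting convention is used if a search direction vanishes.

On every non-terminating run, the errors $e_k$ at the restarts have R-order at least $1+\sqrt2$, and $e_{k+1}/(e_k^2e_{k-1})$ tends to a finite limit. When this limit is positive, the order is exactly $1+\sqrt2$, the restart points approach the minimum along a line, and the error constant is given by the cubic Taylor term. If that term is not zero, then for almost every initial matrix the limit is positive for a proportion of starting points that tends to one near the minimum.

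On such runs with $n\ge4$, every step after the third in a cycle is asymptotically idle: its error ratio tends to one. The order is also found when the first non-quadratic Taylor term has higher degree and is not a multiple of a power of the quadratic term.

## INTRODUCTION

Let $f$ be a twice continuously differentiable function on $\mathbb R^n$, $n\ge2$, whose Hessian has positive upper and lower bounds. Let $h$ be its minimum point and $A$ the Hessian there. The method to be studied is affinely invariant, so we may take $h=0$, $A=I$ and $f(0)=0$. The length $|x|$ is then the $A$-norm of the error in the original coordinates. It is assumed throughout that

$$f(x)=\tfrac12|x|^2+\phi(x)+R(x),\qquad \|\nabla^2R(x)\|\le |x|^m\omega(|x|),\qquad \mu I\le\nabla^2f\le\nu I. \tag{1}$$

Here $\mu>0$, $m$ is a positive integer, $\phi$ is a homogeneous polynomial of degree $m+2$ (possibly zero), and $\omega$ is nondecreasing with $\omega(0+)=0$. For $f\in C^3$ the expansion always holds with $m=1$, which is the main case.

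Myers (Ref. 1) showed that one of the two correction terms in Davidon's formula can be dropped without changing the iterates on a quadratic. For other functions she proposed to add up the dropped terms and use their sum as a new metric every $n$ steps. In the experiments of Kelley and Myers (Ref. 2), this method came a close second to Davidon's. The projection underlying it goes back to Zoutendijk (Ref. 3), and Pearson (Ref. 4) considered a similar reset. The question taken up here is how much speed the reset buys, and how much the dropped terms cost.

The standard guarantee for methods that are reset periodically is order two per cycle. See McCormick (Ref. 5) for the reset Davidon method and Cohen (Ref. 6) for conjugate gradients. Without resets, Davidon's method converges Q-superlinearly (Powell, Ref. 7) and $n$-step quadratically or superquadratically (Burmeister, Ref. 8; Ritter, Ref. 9), although its one-step Q-order can equal one (Liu, Li and Wen, Ref. 10). Schuller (Ref. 11) obtained a higher order by assuming that the steps are uniformly independent. No sharp order appears to have been published for Myers' method.

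The answer is the positive root $\tau$ of

$$\tau^2=(m+1)\tau+m,$$

so that $\tau=1+\sqrt2$ for $m=1$, whatever the dimension. Theorem 1 shows that the R-order per cycle is at least $\tau$, with no independence assumption. Theorem 2 gives the asymptotic law of the errors. Theorems 3 and 4 show that the order $\tau$ is attained whenever $\phi$ is not a multiple of $|x|^{m+2}$. Theorem 5 locates the progress within a cycle for these runs when $m=1$. The error recursion for $m=1$ also occurs in the root-finding method of King and Werner (Refs. 12, 13), which is a different algorithm.

## THE ALGORITHM REVIEWED

A cycle starts from a point $x_0\ne0$ and a symmetric positive definite matrix $Q_0=M$. Write $g_i=g(x_i)=\nabla f(x_i)$. For $i=0,\dots,n-1$, put $p_i=Q_ig_i$.

If $p_i\neq0$, the step is called *ordinary*. Then $v_i=p_i/|p_i|$, and $x_{i+1}$ minimizes $f$ on the line through $x_i$ in the direction $v_i$. If $p_i=0$, the step is called *null*. Then $x_{i+1}=x_i$, and $v_i$ is any unit vector in the range of $Q_i$.

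In both cases let $G_i$ be the mean of $\nabla^2f$ over the segment $[x_i,x_{i+1}]$, put $u_i=G_iv_i$, and set

$$Q_{i+1}=Q_i-\frac{Q_iu_iu_i^TQ_i}{u_i^TQ_iu_i}. \tag{2}$$

The next cycle starts from $x_n$ with the matrix

$$M^+=\sum_{i=0}^{n-1}\frac{v_iv_i^T}{v_i^Tu_i}=VD^{-1}V^T, \tag{3}$$

where $V$ has columns $v_i$ and $D=\operatorname{diag}(v_i^Tu_i)$.

In an ordinary step the pair $(v_i,u_i)$ is a nonzero multiple of $(\Delta x_i,\Delta g_i)$, so (2) and (3) are exactly Myers' formulas. In a null step her formulas read $0/0$, and the definition above is their limit for a vanishing step along $v_i$. The results hold for every choice of $v_i$ in null steps. Theorem 4 shows that their sharpness does not depend on this convention.

Each $Q_i$ is positive semidefinite, and its range is

$$W_i=\{u_0,\dots,u_{i-1}\}^\perp,\qquad \dim W_i=n-i.$$

Indeed, if this holds for $i$, then $u_i^TQ_iu_i>0$, because $v_i\in W_i$ and $u_i^Tv_i>0$. It follows for $i+1$ from $x^TQ_{i+1}x=\min_s(x-su_i)^TQ_i(x-su_i)$. Hence, for both kinds of step,

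$$u_i^Tv_j=0\quad(i<j),\qquad v_i^Tg_{i+1}=0. \tag{4}$$

After an ordinary step, (2) and (4) give the analogue of equation (10) of Reference 1:

$$p_{i+1}=\frac{\alpha\,Q_ig_{i+1}+\beta\,p_i}{\alpha+\beta},\qquad \alpha=g_i^TQ_ig_i>0,\quad \beta=g_{i+1}^TQ_ig_{i+1}. \tag{5}$$

Thus $g_{i+1}^Tp_{i+1}=\alpha\beta/(\alpha+\beta)$, and $p_{i+1}=0$ if and only if $Q_ig_{i+1}=0$.

The starting point and matrix of cycle $k=0,1,\dots$ are denoted by $\xi_k$ and $M_k$. A run terminates if some $\xi_k=0$. Otherwise it is called infinite. Put

$$e_k=|\xi_k|,\qquad \epsilon_k=e_k^m,\qquad w_k=\xi_k/e_k,\qquad E_k=M_k-I.$$

The index $i$ always counts steps within the cycle under discussion, and $t_i=|x_i|$. Unless otherwise stated, constants and thresholds of smallness depend only on $n$ and the data $m,\phi,\omega,\mu,\nu$ in (1). In particular they do not depend on $M_0$. Frequent use is made of the implication

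$$f(y)\le f(x)\ \Longrightarrow\ |y|\le\sqrt{\nu/\mu}\,|x|, \tag{6}$$

which shows that $t_j=O(t_i)$ for $j\ge i$.

## PROPERTIES OF A SINGLE CYCLE

The relations (4) force the steps to be uniformly independent, so this need not be assumed.

**Lemma 1:** *The eigenvalues of $M^+$ lie between two positive constants, and $e_k\to0$ on every infinite run.*

By (4), the distance from $v_i$ to the span of $v_{i+1},\dots,v_{n-1}$ is at least $u_i^Tv_i/|u_i|\ge\mu/\nu$. Therefore $|\det V|\ge(\mu/\nu)^n$. Since $\|V\|\le\sqrt n$ and $\mu I\le D\le\nu I$, the first assertion follows from (3).

In each cycle after the first, the cosine of the angle between $p_0$ and $g_0$ is consequently at least a constant $c>0$. The exact search then gives

$$f(x_0)-f(x_1)\ge \frac{c^2|g_0|^2}{2\nu}\ge \frac{c^2\mu}{\nu}f(x_0).$$

No step increases $f$, so $f(\xi_k)\to0$. This proves the lemma.

Now put $d_i=u_i-v_i=(G_i-I)v_i$, so that $d_i=O(t_i^m)$ for small $t_0$. By (4), all later steps of the cycle are orthogonal to $u_i$, and $v_i^Tg_{i+1}=0$. This yields the exact identity

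$$u_i^Tx_n=u_i^Tx_{i+1}=d_i^Tx_{i+1}-v_i^T(g_{i+1}-x_{i+1}). \tag{7}$$

Each step therefore fixes one coordinate of the final error.

**Lemma 2:** *For small $t_0$ and every positive definite $M$,*

$$M^+=I+O(t_0^m),\qquad M^+u_0=v_0, \tag{8}$$

$$x_n=(d_0^Tx_1)\,v_0+O\big(t_1^{m+1}+t_0^{2m}t_1\big)=O(t_0^mt_1). \tag{9}$$

For $i<j$, (4) gives $v_i^Tv_j=-d_i^Tv_j=O(t_i^m)$. Hence $V^TV$, $VV^T$ and $D$ all equal $I+O(t_0^m)$, which proves the first part of (8). The second part is immediate from (3) and (4).

Also $\sum_i v_iu_i^T=I+O(t_0^m)$, so

$$x_n=\big(I+O(t_0^m)\big)\sum_i(u_i^Tx_n)\,v_i. \tag{10}$$

Since $g(x)-x=O(|x|^{m+1})$, identity (7) gives $u_0^Tx_n=d_0^Tx_1+O(t_1^{m+1})$, and $u_i^Tx_n=O(t_1^{m+1})$ for $i\ge1$. Substitution in (10) proves the lemma.

Applied to cycle $k-1$, Lemma 2 gives $e_k=O(e_{k-1}^{m+1})$ and

$$E_k=O(\epsilon_{k-1}),\qquad \epsilon_k=O(\epsilon_{k-1}^2). \tag{11}$$

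## A LOWER BOUND FOR THE ORDER

By (9), the outcome of a cycle is governed by its first step. That step is where the reset matrix has its effect.

**Lemma 3:** *Let $k\ge1$, $\xi_k\ne0$, and let $e_{k-1}$ be small. Then in cycle $k$*

$$v_0=w_k+O(\epsilon_{k-1}),\qquad x_1=-e_k\big[(I-w_kw_k^T)E_kw_k+O(\epsilon_{k-1}^2)\big]. \tag{12}$$

*In particular, $t_1=O(e_k\epsilon_{k-1})$.*

Write $w=w_k$ and $\epsilon=\epsilon_{k-1}$. By (11),

$$p_0=M_kg_0=e_k\big[w+E_kw+O(\epsilon^2)\big].$$

This gives the estimate for $v_0$, and also $x_0-p_0=O(e_k\epsilon)$. Since $f(x_1)\le f(x_0-p_0)$, (6) shows that $t_1=O(e_k\epsilon)$. Thus $x_1=x_0-\kappa p_0$ with $\kappa=1+O(\epsilon)$, and the component of $x_1$ orthogonal to $w$ is as stated in (12). By (4), the remaining component is

$$w^Tx_1=(w-v_0)^Tx_1+v_0^T(x_1-g_1)=O(\epsilon t_1+t_1^{m+1})=O(e_k\epsilon^2).$$

This proves the lemma.

**Theorem 1:** *On every infinite run, for all large $k$,*

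$$e_{k+1}\le C\,e_k^{m+1}e_{k-1}^m,\qquad \|M_{k+1}-I\|\le C\,e_k^m .$$

*Consequently $e_k\le\exp(-c\,\tau^k)$ for large $k$, where $c>0$ depends on the run.*

The two inequalities follow from Lemmas 1, 2 and 3. Put $a_k=-\log(C^{1/(2m)}e_k)$. For large $k$ these numbers are positive and satisfy $a_{k+1}\ge(m+1)a_k+ma_{k-1}$. A bound $a_k\ge c\,\tau^k$ that holds for two successive large indices therefore holds for all later ones. This proves the theorem.

So far the expansion in (1) has been used only through $\nabla^2f(x)=I+O(|x|^m)$. A Lipschitz continuous Hessian is thus enough for R-order $1+\sqrt2$.

## THE ASYMPTOTIC LAW OF THE ERRORS

For a unit vector $w$, let

$$z(w)=(I-ww^T)\nabla\phi(w)$$

be the gradient of $\phi$ along the unit sphere. It satisfies $z(-w)=(-1)^{m+1}z(w)$. Define

$$L_k=\frac{e_{k+1}}{e_k^{m+1}e_{k-1}^m}=\frac{e_{k+1}}{e_k\epsilon_k\epsilon_{k-1}},$$

and let $\theta_k\in[0,\pi/2]$ be the angle between the lines spanned by $\xi_k$ and $\xi_{k+1}$. In this section $o(1)$ denotes a quantity that tends to zero with $e_{k-1}$, uniformly over all runs and all functions with the same data in (1).

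**Lemma 4:** *Under the hypotheses of Lemma 3,*

$$L_k=\frac{|z(w_k)^TE_kw_k|}{\epsilon_{k-1}}+o(1). \tag{13}$$

*If also $\xi_{k+1}\ne0$, then*

$$L_k\theta_k=O(\epsilon_{k-1}), \tag{14}$$

$$L_{k+1}=|z(w_k)|^2+O(\theta_k)+o(1). \tag{15}$$

In cycle $k$ we have $x_1/e_k=o(1)$, so (1) gives

$$G_0-I=\epsilon_k\Big[\int_0^1\nabla^2\phi(sw_k)\,ds+o(1)\Big].$$

Apply this to $v_0=w_k+o(1)$. The result is

$$d_0=\epsilon_k\big[\nabla\phi(w_k)+o(1)\big]. \tag{16}$$

Put $b_k=d_0^Tx_1/(e_k\epsilon_k\epsilon_{k-1})$. By (11), (12) and (16), $b_k$ is bounded and

$$b_k=-z(w_k)^TE_kw_k/\epsilon_{k-1}+o(1).$$

The remainder in (9) is $O(e_k\epsilon_k\epsilon_{k-1}^2)$. Hence

$$\frac{\xi_{k+1}}{e_k\epsilon_k\epsilon_{k-1}}=b_kw_k+O(\epsilon_{k-1}).$$

Taking lengths gives (13), and taking components orthogonal to $w_k$ gives (14).

By (8), $E_{k+1}u_0=-d_0$. Since $u_0=w_k+O(\epsilon_{k-1})$ and $E_{k+1}=O(\epsilon_k)$, it follows from (16) that

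$$E_{k+1}w_k=-\epsilon_k\big[\nabla\phi(w_k)+o(1)\big].$$

The function $w\mapsto|z(w)^TE_{k+1}w|/\epsilon_k$ therefore has the value $|z(w_k)|^2+o(1)$ at $w_k$. By (13), its value at $w_{k+1}$ is $L_{k+1}+o(1)$. It is even and has a bounded Lipschitz constant on the sphere, so (15) follows. This proves the lemma.

Relations (14) and (15) reinforce each other. A cycle with $L_k$ bounded away from zero hardly turns the error, and the next cycle then has the same property.

**Lemma 5:** *For each $c>0$ there are $r(c)>0$ and $C(c)$ with the following property. Suppose that $L_K\ge c$ and $e_{K-1}\le r(c)$ for some $K\ge1$. Then the run is infinite, and*

$$\sum_{k\ge K}\theta_k\le C(c)\,\epsilon_{K-1}.$$

*With suitable signs, $\pm w_k$ tends to a unit vector $w$, and $L_k\to|z(w)|^2>0$.*

Take $r(c)$ so small that, by Lemma 2, $e_{j+1}\le e_j/2$ for all $j\ge K-1$. By (11) and (13), $L_K\le C|z(w_K)|+o(1)$. For small $r(c)$ we therefore have $|z(w_K)|\ge c_1$, where $c_1=c/(2C)$. Put $c_2=\min(c,c_1^2/8)$.

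Assume that $L_j\ge c_2$ for $K\le j\le k$, as is true for $k=K$. Then $\xi_{k+1}\neq0$, and (14) gives

$$\sum_{j=K}^k\theta_j=O(\epsilon_{K-1}/c_2).$$

If $r(c)$ is small enough, independently of $k$, this implies $|z(w_k)|\ge c_1/2$. It also makes the error terms in (15) total at most $c_1^2/8$. Hence $L_{k+1}\ge c_1^2/8\ge c_2$, which completes the induction.

The angles are thus summable as claimed, so the lines converge, and $|z(w)|\ge c_1/2$. Passing to the limit in (15) proves the lemma.

**Theorem 2:** *On every infinite run, $L=\lim L_k$ exists and is finite. If $L>0$, then $\pm w_k\to w$ for suitable signs, and*

$$L=|z(w)|^2,\qquad \lim_{k\to\infty}\frac{e_{k+1}}{e_k^{\tau}}=L^{\tau/(\tau+m)}.$$

*For $m=1$ the last relation reads*

$$\lim_{k\to\infty}\frac{e_{k+1}}{e_k^{1+\sqrt2}}=|z(w)|^{\sqrt2}.$$

*If $n=2$, then on every infinite run $L=|z(v)|^2$, where $v$ is the first unit search direction of the run.*

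If $L_k$ does not tend to zero, then $L_K\ge c$ for some $c>0$ and arbitrarily large $K$. Lemmas 1 and 5 then give the limit direction and the value of $L$.

In that case put $\ell_k=\log(e_{k+1}/e_k^\tau)$. Since $m+1-\tau=-m/\tau$,

$$\ell_k=-\frac m\tau\,\ell_{k-1}+\log L_k .$$

Because $m/\tau<1$, it follows that $\ell_k\to(\log L)/(1+m/\tau)$.

Finally let $n=2$. Since $v_1^Tg_2=0$, (3) shows that $M^+g_2$ is a multiple of $v_0$. Every cycle therefore begins with a search along $\pm v$. By (12), $\pm w_k\to v$. Hence $\theta_k\to0$, and (15) gives $L=|z(v)|^2$. This proves the theorem.

## ATTAINMENT OF THE ORDER

It remains to show that $L>0$ occurs in every dimension, and that it is the usual case near the minimum.

The field $z$ vanishes identically only if $\phi$ is a multiple of $|x|^{m+2}$. For $m=1$ this means $\phi=0$. In all other cases the zeros of $z$ have measure zero on the sphere, and the hypothesis below holds for almost every positive definite $M_0$. In the original coordinates it concerns the eigenvalues and eigenvectors of $M_0A$.

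**Theorem 3:** *Let $M_0$ have $n$ distinct eigenvalues and a unit eigenvector $q_0$ with $z(q_0)\ne0$. Then there is an open set $S$ of full measure in the unit sphere with the following property. For $a\in S$ and all sufficiently small $r>0$, every run from $(ra,M_0)$ is infinite and has $L>0$. The bound on $r$ is uniform on compact subsets of $S$.*

*In particular, the order is exactly $\tau$ for a proportion of the starting points in the ball $|x|\le r$ that tends to one as $r\to0$.*

Let $q_0,\dots,q_{n-1}$ be orthonormal eigenvectors of $M_0$, with eigenvalues $\lambda_j$. Since $z(q_0)\ne0$, they may be numbered so that $q_1^T\nabla\phi(q_0)\ne0$. Let $\Omega$ be the set of vectors $a$ with $q_j^Ta\ne0$ for all $j$.

First apply one cycle to the quadratic $|x|^2/2$, starting from $(a,M_0)$ with $a\in\Omega$, and mark its quantities by bars. By (4), the $\bar v_i$ are orthonormal and $\bar x_i\in\bar W_i$. Step $i$ is thus ordinary unless $\bar x_i=0$. By (2), $\bar p_i$ lies in the span of $M_0\bar x_i$ and the vectors $M_0\bar v_j$, $j<i$. Induction gives

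$$\bar x_i\in a+\operatorname{span}(M_0a,\dots,M_0^ia).$$

The vectors $a,M_0a,\dots,M_0^{n-1}a$ are independent, so $\bar x_i\ne0$ for $i<n$. All $n$ steps are therefore ordinary, and $\bar x_i$ and $\bar v_i\bar v_i^T$ are rational functions of $a$, continuous on $\Omega$. The same is true of $\Gamma_i$, the mean of $\nabla^2\phi$ over $[\bar x_i,\bar x_{i+1}]$.

Now apply one cycle to $f$ from $(ra,M_0)$, and let $r\to0$. The functions $r^{-2}f(rx)$ tend to $|x|^2/2$ in $C^2$ on bounded sets, and ordinary steps depend continuously on the data. Hence the steps are ordinary for small $r$, and

$$x_i/r\to\bar x_i,\qquad v_i\to\bar v_i,\qquad d_i/r^m\to\Gamma_i\bar v_i,$$

uniformly on compact subsets of $\Omega$. By (7) and (10),

$$\frac{\xi_1}{r^{m+1}}\to\Phi(a)=\sum_i\bar v_i\bar v_i^T\big(\Gamma_i\bar x_{i+1}-\nabla\phi(\bar x_{i+1})\big). \tag{17}$$

By (3), $E_1=V[D^{-1}-(V^TV)^{-1}]V^T$. For $i\le j$, the $(i,j)$ entry of the symmetric matrix in brackets is $-d_i^Tv_j+O(r^{2m})$. Therefore

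$$\frac{E_1}{r^m}\to F(a)=-\sum_{i,j}\bar v_i\bar v_i^T\,\Gamma_{\min(i,j)}\,\bar v_j\bar v_j^T. \tag{18}$$

Consider the homogeneous rational function

$$\Psi(a)=\nabla\phi(\Phi)^T\big(|\Phi|^2I-\Phi\Phi^T\big)F\Phi .$$

Where $\Phi\ne0$, it equals $|\Phi|^{m+4}z(\hat w)^TF\hat w$ with $\hat w=\Phi/|\Phi|$. Let $S$ consist of the unit vectors of $\Omega$ at which $\Psi\ne0$. For $a\in S$, (13), (17) and (18) give

$$L_1\to|z(\hat w)^TF\hat w|>0\qquad(r\to0),$$

uniformly on compact subsets of $S$. Lemma 5, with $K=1$, now gives $L>0$ for small $r$.

To see that $S$ has full measure, it is enough to find one point of $\Omega$ where $\Psi\neq0$. Take $a=\sum_j\delta^jq_j$ with small $\delta>0$. Then $\bar v_0=q_0+O(\delta)$ and

$$\bar x_1=a-\frac{a^TM_0a}{|M_0a|^2}M_0a=\delta\Big(1-\frac{\lambda_1}{\lambda_0}\Big)q_1+O(\delta^2).$$

Consequently $\Gamma_0\bar v_0=\nabla\phi(q_0)+O(\delta)$, while $\bar x_i$ and $\Gamma_i$ are $O(\delta)$ for $i\ge1$. From (17),

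$$\Phi=\delta\Big(1-\frac{\lambda_1}{\lambda_0}\Big)\big(q_1^T\nabla\phi(q_0)\big)\,q_0+O(\delta^2).$$

The leading coefficient is not zero, so $\hat w\to\pm q_0$. By (18), $F$ is bounded and $F\bar v_0=-\Gamma_0\bar v_0$. Thus $|z(\hat w)^TF\hat w|\to|z(q_0)|^2>0$ as $\delta\to0$. This proves the theorem.

The same argument identifies the worst error constant. In the last construction, the angle bound of Lemma 5 shows that $L\to|z(q_0)|^2$ when first $r\to0$ and then $\delta\to0$. Any unit vector with $z\neq0$ can serve as $q_0$. Combined with Theorem 2, this gives, whenever $z\not\equiv0$,

$$\sup_{\text{infinite runs}}L=\max_{|w|=1}|z(w)|^2. \tag{19}$$

If $m=1$ and the Hessian has Lipschitz constant $\Lambda$ in the normalized coordinates, then $|\nabla\phi(w)|\le\Lambda/2$. Hence $L\le\Lambda^2/4$ in every dimension.

The next theorem shows that the order is also attained by runs on which Myers' original formulas are always defined.

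**Theorem 4:** *Under the hypothesis of Theorem 3 there is a $C^\infty$ function $\psi$, with zero Taylor series at $0$, such that $f+\psi$ satisfies (1) with the same $m$ and $\phi$, and has an infinite run from $M_0$ with $L>0$ and no null step.*

Fix $a\in S$. Consider all functions that satisfy (1) with $\mu/2$, $\nu+\mu$ and $\omega(t)+t$ in place of $\mu$, $\nu$ and $\omega(t)$. Choose $r$ so small that the first cycle for $f$ from $(ra,M_0)$ has no null step, and that (13) and Lemma 5 give $L>0$ for every such function having this same first cycle. None of these runs reaches $0$.

Suppose that the run has a null step, and that the first one is step $i$ of some later cycle. Then $1\le i\le n-1$, and $Q_{i-1}g_i=0$ by (5). Since $\dim W_{i-1}\ge2$, there is a nonzero $b\in W_{i-1}$ orthogonal to $v_{i-1}$.

The point $x_i$ differs from $0$. It also differs from all earlier iterates, because ordinary steps strictly decrease the function. Add a small smooth function whose compact support avoids those points and whose gradient at $x_i$ is a nonzero multiple of $b$. The gradients at the earlier iterates are unchanged, and $v_{i-1}^Tg_i=0$ still holds. By strict convexity, the iterates up to $x_i$ and the matrix $Q_{i-1}$ are unchanged. But now $Q_{i-1}g_i\ne0$, so step $i$ is ordinary.

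Repeat this at the next null step, if there is one, and so on. Scale the $j$-th added function $\psi_j$, $j\ge1$, so that

$$\|\psi_j\|_{C^j}\le2^{-j},\qquad \|\nabla^2\psi_j(x)\|\le2^{-j}\min(\mu/2,\,|x|^{m+1}).$$

Then $\psi=\sum\psi_j$ is smooth with zero Taylor series at $0$. The function $f+\psi$ and all its partial sums belong to the class considered above. Each iterate and its gradient are fixed from some stage of the construction onward, so the run for $f+\psi$ has no null step. This proves the theorem.

## THE IDLE STEPS OF A CYCLE

After its first step, a cycle is confined to the hyperplane $x_1+W_1$, which in general misses the minimum. When $m=1$ and $L>0$, two more steps exhaust nearly all the progress available in that hyperplane, however large $n$ is.

**Theorem 5:** *Let $m=1$ and $n\ge4$, and consider a run with $L>0$. Then in cycle $k$, as $k\to\infty$,*

$$|x_i-\xi_{k+1}|=O(e_{k-2}\,e_{k+1})\qquad(3\le i\le n).$$

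*Hence $|x_{i+1}|/|x_i|\to1$ for $3\le i<n$, and the sequence of all iterates does not converge Q-linearly.*

Constants may now depend on $L$. Put $\eta=e_{k-1}e_{k-2}$. Let $P$ be the orthogonal projector on $W_1=u_0^\perp$, and mark the quantities of cycle $k-1$ by primes. We first show that

$$Q_1=P+O(\eta). \tag{20}$$

The vectors $v'_1,\dots,v'_{n-1}$ form a basis of $W_1'$ with Gram matrix $I+O(t_1')$, and their denominators in (3) are $1+O(t_1')$. Their contribution to $M_k$ is therefore $P'+O(t'_1)$. Here $t_1'=O(\eta)$ by Lemma 3. Also $P'v_0'=-P'd_0'=O(e_{k-1})$. Since $e_{k-1}^2=O(\eta)$, it follows that $P'E_kP'=O(\eta)$.

By (12) and (14), the angle between the lines spanned by $u_0$ and $u_0'$ is $O(e_{k-2})$. Thus $P-P'=O(e_{k-2})$. Because $E_k=O(e_{k-1})$, we obtain $PE_kP=O(\eta)$. Finally $Pu_0=0$, so (2) gives

$$Q_1=PQ_1P=P+PE_kP-\frac{(PE_ku_0)(PE_ku_0)^T}{u_0^TM_ku_0},$$

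and (20) follows.

Let $x^*$ minimize $f$ on $x_1+W_1$, and put $\rho_i=|x_i-x^*|$ for $i\ge1$. On this hyperplane, $f(x)-f(x^*)$ lies between constant multiples of $|x-x^*|^2$. Hence $\rho_j=O(\rho_i)$ for $j\ge i$. By (6), $x^*$ and $x_1,\dots,x_n$ have length $O(t_1)$, and $t_1=O(e_ke_{k-1})=O(\eta)$. Since $Q_1g(x^*)=0$, (20) gives

$$Q_1g_i=Q_1\big(g_i-g(x^*)\big)=x_i-x^*+O(\eta\rho_i). \tag{21}$$

If $\rho_1=0$, there is nothing to prove. Otherwise step 1 is ordinary. The point $x_1-p_1$ lies in the hyperplane and $f(x_2)\le f(x_1-p_1)$, so (21) gives $\rho_2=O(\eta\rho_1)$.

In (5) with $i=1$ we have $\alpha\ge|p_1|^2/\|Q_1\|\ge c\rho_1^2$ and $\beta=O(\rho_2^2)$. Therefore

$$p_2=Q_1g_2+O(\rho_2^2/\rho_1)=x_2-x^*+O(\eta\rho_2).$$

The inequality $f(x_3)\le f(x_2-p_2)$ now gives

$$\rho_3=O(\eta\rho_2)=O(\eta^2t_1)=O\big(e_ke_{k-1}^3e_{k-2}^2\big).$$

On the other hand, the definition of $L_k$ gives

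$$e_{k+1}=L_kL_{k-1}\,e_ke_{k-1}^3e_{k-2}.$$

Thus $\rho_3=O(e_{k-2}e_{k+1})$. For $i\ge3$ we have $|x_i-x_n|\le\rho_i+\rho_n=O(\rho_3)$. This proves the theorem.

## CONCLUDING REMARKS

Myers' reset has a definite value. With exact searches, on a uniformly convex function with bounded and Lipschitz continuous Hessian, it raises the guaranteed order per cycle from two to $1+\sqrt2$. The reset matrices also converge to the inverse Hessian at the minimum on every infinite run.

The dropped terms have a definite cost as well. When the cubic term is nonzero, the guaranteed order cannot be improved, and it does not grow with the length of the cycle. On the runs with $L>0$, the last $n-3$ steps of a cycle collect curvature information while hardly changing the error. Davidon's method, by contrast, is Q-superlinear step by step (Ref. 7). For $n\ge4$, two methods that agree on every quadratic can thus differ qualitatively arbitrarily close to the minimum.

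For $n=2$ and $z\not\equiv0$, Theorem 2 confines the starting points of infinite runs with $L=0$ to finitely many curves, for each $M_0$. For $n\ge3$, Theorem 3 shows only that the exceptional starting points have density zero at the minimum. Whether they have measure zero is left open. Round-off and inexact searches have not been treated.
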